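\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,esint}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\def\R{\mathbf R}
\def\A{\mathcal A}
\def\ub{\overline u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Regularity and stability of singular controls]{On the regularity and stability of singular controls in elliptic tracking under state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed tracking for a monotone semilinear elliptic law in dimension at most three, under the constraints $u\le0$ and $v_-\le v\le v_+$ and with no control cost, together with Pedregal's approximation by a penalized defect. Optimal controls may be singular on sets of positive measure, and may chatter. We make no assumption on the structure of the solution. For piecewise $C^{2,\alpha}$ targets and constant bounds $v_-<0<v_+$, we prove that optimal controls have a fractional derivative, uniformly in the penalty parameter, and that the usual measure condition on small non-zero values of the adjoint state follows from a condition on the data. If the law is linear, the controls converge at an algebraic rate. The exponents are not explicit. For bounded targets satisfying a mild condition on their zero set, and almost everywhere continuous bounds $v_-\le0\le v_+$, the controls still converge strongly along subsequences.
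\end{abstract}
\maketitle

\section{Introduction}
In a tracking problem one looks for a control $v$ whose state $u$ is as close as possible to a target $\ub$. Our model is
$$
\hbox{Minimize in }(u,v)\in\A:\quad\int_\Omega\frac12|u-\ub|^2\,dx
\qquad\hbox{under}\qquad -\Delta u+\phi(u)=v\hbox{ in }\Omega,
$$
where
$$
\A=\{(u,v)\in H^1_0(\Omega)\times L^\infty(\Omega): u\le0,\ v_-\le v\le v_+\}.
$$
We call this problem $(P_\infty)$. Pedregal \cite{pedregal} proposed to remove the differential constraint by assigning to every pair in $\A$ the defect $w\in H^1_0(\Omega)$ that solves
\begin{equation}\label{state}
-\dv(\nabla u+\nabla w)+\phi(u)=v\hbox{ in }\Omega,
\end{equation}
and to consider instead
\begin{equation}\tag{$P_\lambda$}
\hbox{Minimize in }(u,v)\in\A:\quad I[u,v]=\int_\Omega\left(\frac12|u-\ub|^2+\frac\lambda2|\nabla w|^2\right)dx.
\end{equation}
He proves that controls converge strongly as $\lambda\to\infty$ when there are no pointwise constraints and the cost contains a Tikhonov term $\frac\mu2|v|^2$. He closes by suggesting that the constrained problem, which has no such term, behaves similarly.

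That suggestion raises a basic question. If the cost does not see the control, what keeps optimal controls from oscillating? There are two difficulties.
\begin{enumerate}
\item Weak convergence implies strong convergence where the limit control sits on a bound. It does not on the \emph{singular set} $\{v_-<v<v_+\}$, which may well have positive measure: the state can follow the target, or rest on the obstacle $u=0$. Fast oscillations of $v$ on that set hardly change $I$, so no growth condition on the cost can exclude them.
\item Optimal controls do oscillate. For $N=1$, $\phi=0$ and a constant target, the optimality system off the obstacle is that of Fuller's problem, whose controls switch infinitely often before they enter a singular arc \cite{zelikin}. A bound in $BV$ is thus not to be expected.
\end{enumerate}

We show that the optimality system nevertheless supplies the missing compactness. Throughout, $N\le3$, the data are bounded, and $\phi$ is a non-decreasing Lipschitz function of class $C^2$ with $\phi(0)=0$.

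Suppose first that $\ub$ is piecewise $C^{2,\alpha}$ and that $v_-<0<v_+$ are constants. Theorem \ref{regularity} gives $s>0$ such that every optimal control, for every $\lambda\in[1,\infty]$, satisfies
$$
\int|v(x+h)-v(x)|\,dx\le C|h|^s.
$$
No non-degeneracy of the data or of the solution is required. The theorem also shows that the condition
\begin{equation}\label{structural}
|\{0<|p|<\rho\}|\le C\rho^\kappa\quad\hbox{for some }\kappa>0
\end{equation}
on the adjoint state $p$ holds as soon as the sets $\{|-\Delta\ub+\phi(\ub)-v_\pm|\le\rho\}$, which involve only the data, obey a bound of the same type. For linear $\phi$ we deduce, in Theorem \ref{rates}, the estimate
$$
\|v_{\lambda,\mu}-v\|_{L^2(\Omega)}\le C(\lambda^{-1}+\mu)^\kappa
$$
for the joint use of the defect and of a Tikhonov term. Either of the two may be absent. The exponents depend on the data, and we do not determine their best values.

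For rough targets we settle the question of strong convergence, provided $v_-\le0\le v_+$ are continuous almost everywhere and $\ub$ satisfies the mild condition \eqref{H} on its zero set. Theorem \ref{strong} shows that the optimal controls converge in $L^2(\Omega)$ along subsequences. At almost every point of the singular set, they are eventually \emph{equal} to their limit.

The mechanism is the following. If the adjoint state is very small in a ball, then the control is essentially constant in a smaller ball. If it is not very small, then it has bounded doubling at many scales, and each of those scales produces a ball on which the control is constant or the obstacle is not touched.

The known rates for controls in problems without control cost rest on hypotheses about the unknown solution. These are \eqref{structural}, together with either $p\ne0$ a.e.\ or a source condition on $\{p=0\}$. See \cite{ww}, \cite{daniels}, \cite{porner} for Tikhonov regularization, \cite{deckelnick} for discretization, and \cite{cww} for second-order conditions; the latter topic is pursued in \cite{fuica}. These works have no state constraint. It is shown in \cite{corella} that many stability properties hold only for bang-bang minimizers. Estimates in $BV$ are available for some problems whose optimality system reduces to a second-order equation with a monotone term \cite{buttazzo}, whereas ours is of fourth order. We know of no earlier regularity estimate, or rate for controls, that allows general singular sets under hypotheses on the data alone.

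Several of our tools are borrowed. Compact support through energy estimates for higher-order equations is due to Bernis \cite{bernis}; see also \cite{ads}. Iterating at one point under averaged smallness assumptions follows \cite{caffarelli}. Porosity is a classical device for free boundaries \cite{karp}, and Lemma \ref{porous} is a finite-scale form of the mean porosity estimate of \cite{koskela}. Maximum principles were used to bound adjoint states under state constraints in \cite{cmv}.

\section{Existence and optimality}
Our standing assumptions are:
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\le3$, is a bounded Lipschitz domain;
\item $\phi\in C^2(\R)$, $\phi(0)=0$, and $0\le\phi'\le L$;
\item $\ub,v_-,v_+\in L^\infty(\Omega)$, and $v_-\le0\le v_+$;
\item $\lambda\in[1,\infty]$, with $w=0$ when $\lambda=\infty$.
\end{enumerate}
The upper bound on $\phi'$ is no restriction for $(P_\infty)$, whose states are bounded a priori. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\fint$ for a mean value, and $k^\pm=\max(\pm k,0)$. Constants $C,c>0$ never depend on $\lambda$ or on the optimal pair. We often use that the first and second derivatives of a function in $W^{2,1}_{loc}$ vanish a.e.\ on its zero set.

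\subsection{Existence of optimal solutions}
\begin{proposition}\label{existence}
Problem $(P_\lambda)$ has optimal pairs, and they satisfy $\|u-\ub\|\le\|\ub\|$. If $\phi$ is linear, the optimal pair is unique. The same is true if $\frac\mu2\|v\|^2$, $\mu>0$, is added to the cost.
\end{proposition}
\begin{proof}
The pair $(0,0)$ belongs to $\A$ and has no defect, which gives the bound. Along a minimizing sequence, $u$ is bounded in $L^2$ and $w$ in $H^1_0$. By \eqref{state}, $u+w$ is bounded in $H^1_0$, and the direct method applies. For linear $\phi$, the cost is strictly convex in $(u,w)$, and these two functions determine $v$.
\end{proof}

\subsection{Optimality}
No Slater condition is needed for the next result.

\begin{proposition}\label{optimality}
There is a constant $M$ such that every optimal pair of $(P_\lambda)$, $\lambda\in[1,\infty]$, has an adjoint state $p\in H^1_0(\Omega)$ and a multiplier $a\in H^{-1}(\Omega)$ with $w=p/\lambda$ and
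\begin{gather}
v=v_-\hbox{ a.e. in }\{p>0\},\qquad v=v_+\hbox{ a.e. in }\{p<0\},\label{switch}\\
-\Delta p+\phi'(u)p=u-\ub+a,\label{adjoint}\\
\langle a,U-u\rangle\le0\quad\hbox{for all }U\in H^1_0(\Omega),\ U\le0,\label{vi}\\
\|\nabla p\|\le M,\qquad |u|,\ |\ub|,\ |p|,\ |\Delta u|,\ |\Delta w|\le M\hbox{ a.e.}\label{bounds}
\end{gather}
If $(u_n,v_n,p_n)$ are such triples for finite $\lambda_n\to\infty$, then along a subsequence
\begin{equation}\label{weak}
u_n\to u\hbox{ in }H^1_0\hbox{ and in }C^1_{loc},\qquad p_n\to p\hbox{ in }L^2,\qquad v_n\rightharpoonup v\hbox{ in }L^2,
\end{equation}
where $(u,v)$ is optimal for $(P_\infty)$ and $p$ is an adjoint state as above.
\end{proposition}
\begin{proof}
Let $\lambda<\infty$ and put $p=\lambda w$. As in \cite{pedregal}, the derivative of $I$ in a direction $(U,V)$ is
$$
\int_\Omega[(u-\ub)U+pV-\phi'(u)pU-\nabla p\cdot\nabla U]\,dx.
$$
This gives \eqref{switch}--\eqref{vi}. By \eqref{state} and \eqref{adjoint}, $u$ solves the obstacle problem
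$$
-\Delta u+a/\lambda=G,\qquad G=v-\phi(u)+\lambda^{-1}(\phi'(u)p-u+\ub)\in L^2(\Omega).
$$
The Lewy--Stampacchia inequality \cite[Chapter 4]{troianiello} yields $0\le a/\lambda\le G^+$. Hence $\Delta u,\Delta p\in L^2(\Omega)$, and $a=0$ a.e.\ in $\{u<0\}$.

Almost everywhere in $\{u=0\}$ we have $-\Delta w=v$, and so $-p\Delta p=\lambda pv\le0$. Using \eqref{adjoint} in $\{u<0\}$, we find that
$$
-p\,\Delta p\le|p|\,|u-\ub|\quad\hbox{a.e. in }\Omega.
$$
Thus, for every $k\ge0$,
$$
\int_\Omega|\nabla(|p|-k)^+|^2\,dx\le\int_\Omega|u-\ub|\,(|p|-k)^+\,dx.
$$
This bounds $p$ in $H^1_0$ and, by Stampacchia's truncation argument and $N\le3$, in $L^\infty$. Equation \eqref{state} bounds $u+w$ in $L^\infty$. Then $u$, $G$, $\Delta u=-G\chi_{\{u<0\}}$ and $\Delta(u+w)$ are bounded too, and \eqref{bounds} follows.

These bounds imply \eqref{weak} along a subsequence, with $w_n\to0$ and $p_n\rightharpoonup p$ in $H^1_0$. Relations \eqref{state} and \eqref{adjoint}--\eqref{bounds} pass to the limit. So does \eqref{switch}, written as $\int_\Omega p_n(V-v_n)\,dx\ge0$ for all $v_-\le V\le v_+$. The limit pair is optimal because $\frac12\|u_n-\ub\|^2$ does not exceed the value of $(P_\infty)$.

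Finally, let $(u,v)$ be any optimal pair of $(P_\infty)$. By the equality case of the triangle inequality, it is the only optimal pair for the bounded target $(u+\ub)/2$. Apply the limit procedure to this target, and multiply the resulting $p$ and $a$ by two.
\end{proof}

From now on, $p$ is always an adjoint state as in this proposition. Note that $u$ and $w$ are of class $C^1$ in $\Omega$, and that $a$ is a non-negative measure that vanishes in the open set $\{u<0\}$.

\section{Two local principles}
We write $B_r=B_r(x)$. Two standard interior estimates \cite{gt} will be used for functions $k$ with a given bound on $|\Delta k|$. The first is
\begin{equation}\label{interior}
\sup_{B_{3r/4}}\left(\frac{|k|}{r^2}+\frac{|\nabla k|}r\right)\le C\left(A+A^{1/(N+2)}\right),\qquad A=\frac1{r^2}\fint_{B_r}|k|.
\end{equation}
Indeed, the gradient estimate on balls of radius $tr$, $t\le1/4$, bounds the left-hand side by $C(t^{-N-1}A+t)$. The second follows from Harnack's inequality:
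\begin{equation}\label{harnack}
k\le0\hbox{ in }B_{2r}(\xi)\hbox{ and }k(\xi)=0\quad\Longrightarrow\quad|k|\le Cr^2\hbox{ in }B_r(\xi).
\end{equation}

\subsection{Away from the obstacle}
The next lemma will be applied to $(p,u-\ub)$, and also to the difference of two solutions.

\begin{lemma}\label{free}
Let $K\ge1$, $0<R\le K^{-1/2}$, $\delta\ge0$, and $0\le f\in L^1(B_R)$. Suppose that $q,y\in H^2(B_R)$ satisfy, almost everywhere,
\begin{equation}\label{system}
|\Delta q+y|\le\tfrac12|y|+K|q|,\qquad -q\,\Delta y\le(f-\delta)|q|+K|q|(|y|+|q|).
\end{equation}
Put $m(r)=\sup_{B_r}|q|$. There are $C,\theta_0>0$, depending only on $N$, such that:
\begin{enumerate}
\item for $r\le R$,
$$
r\,[q]^2_{C^{1/2}(B_{3r/4})}+r^4\fint_{B_{3r/4}}(y^2+\delta|q|)\le C\left(m(r)^2+m(r)\,r^4\fint_{B_r}f\right);
$$
\item if $\delta>0$, $m(R)\le\theta_0\delta R^4$, and $\fint_{B_r}f\le\theta_0\delta$ for all $r\le R$, then $q(x)=0$.
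\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $B_r$ to $B_1$, replacing $y,f,\delta$ by $r^2y,r^4f,r^4\delta$. Then \eqref{system} holds with $K=1$. Let $0\le\zeta\le1$ be a smooth cut-off function in $B_1$, equal to one in $B_{7/8}$. Put $m=m(r)$ and $Y=\|\zeta^2y\|_{L^2(B_1)}$. First,
$$
\int\zeta^2|\nabla q|^2=-\int\zeta^2q\Delta q+\frac12\int q^2\Delta(\zeta^2)\le C(mY+m^2).
$$
Next, multiply the second inequality in \eqref{system} by $\zeta^4$, and integrate by parts twice. Since $-y\Delta q\ge\frac12y^2-|q||y|$, we obtain
\begin{align*}
\frac12Y^2+\delta\int\zeta^4|q|&\le m\int f+C\int\zeta^2|y|\,(\zeta|\nabla q|+|q|)+Cm^2\\
&\le m\int f+C\left(m^{1/2}Y^{3/2}+mY+m^2\right).
\end{align*}
By Young's inequality, the left-hand side is at most $C(m^2+m\int f)$. Moreover, $\|\Delta q\|_{L^2(B_{7/8})}\le C(Y+m)$. Interior regularity and the embedding $H^2\subset C^{1/2}$ give (1).

For (2), it suffices to show that $m(r)\le\theta_0\delta r^4$ implies the same inequality at $r/2$. By (1), the function $Q(\xi)=q(x+r\xi)/(\delta r^4)$ satisfies
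$$
[Q]_{C^{1/2}(B_{3/4}(0))}\le C\theta_0,\qquad \int_{B_{3/4}(0)}|Q|\le C\theta_0^2.
$$
If $|Q|>\theta_0/16$ at a point of $B_{1/2}(0)$, then $|Q|\ge\theta_0/32$ on a ball whose radius depends only on $N$. This gives $c\theta_0\le C\theta_0^2$, which is false for small $\theta_0$.
\end{proof}

\subsection{State constraints}
Near the obstacle there is no uniform bound for $\Delta p$ in $L^2$, so we move all derivatives onto the state.

Let $B_R\Subset\Omega$, $R\le1$, and suppose that $v_-\le-2\delta$ and $v_+\ge2\delta$ in $B_R$ for some $\delta>0$. We consider two choices of a reference state $\psi$, a number $\beta$ and a function $f$:
\begin{itemize}
\item[(A)] $\psi=0$, $0\le\beta\le M$, and $f=(\beta-\ub)^+$;
\item[(B)] $\psi=\ub$, $\beta=0$, and $f=0$, provided that $\ub\in C^2(\overline B_R)$, $\ub\le0$, and $|-\Delta\ub+\phi(\ub)|\le\delta$ in $B_R$.
\end{itemize}
Put $e=u-\psi$ and, for $r\le R$,
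\begin{gather*}
\Theta(r)=\sup_{B_{3r/4}}\left(\frac{|e|}{r^2}+\frac{|\nabla e|+|\nabla w|}r\right),\qquad F(r)=\frac1{\beta+r^2}\fint_{B_r}f,\\
\Phi(r)=\frac1{r^2(\beta+r^2)}\fint_{B_r}\left(|p|+e^2+\beta|e|\right).
\end{gather*}

\begin{lemma}\label{contact}
For both choices, with $C$ and $\sigma_0>0$ depending only on $N,L,M,\delta$,
\begin{equation}\label{energy}
\int_{B_{r/2}}\left(|p|+e^2+\beta|e|\right)\le C\,\Theta(r)\int_{B_r}\left(|p|+r^2f\right),
\end{equation}
and hence
\begin{equation}\label{recursion}
\Phi(r/2)\le C\,\Theta(r)\,(\Phi(r)+F(r)).
\end{equation}
If $0<\sigma\le\sigma_0$, $\Phi(r)\le\sigma$ and $F(r)\le\sigma$, then $\Phi(r/2)\le\sigma$.
\end{lemma}
\begin{proof}
By \eqref{switch}, $pv\le-2\delta|p|$. Since $|-\Delta\psi+\phi(\psi)|\le\delta$, equation \eqref{state} gives
$$
-p\,\Delta(e+w)\le-\delta|p|+L|e||p|.
$$
Multiply by a cut-off function $\eta$, equal to one in $B_{r/2}$ and supported in $B_{3r/4}$. Because $w=p/\lambda$,
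$$
-\int\eta p\,\Delta w\ge\int p\,\nabla\eta\cdot\nabla w.
$$
Using $\eta e$ as a test function in \eqref{adjoint},
$$
-\int\eta p\,\Delta e=\int\eta e\,(u-\ub-\phi'(u)p)+\int\eta e\,da+\int p\,(2\nabla\eta\cdot\nabla e+e\Delta\eta).
$$
The integral against $a$ is non-negative, since $e=-\psi\ge0$ where $u=0$. For both choices,
$$
e(u-\ub)\ge e^2+(\beta-f)|e|.
$$
Together, these relations give \eqref{energy}, and \eqref{recursion} follows.

Suppose now that $\Phi(r)\le\sigma\le1$. Distinguishing $\beta\le r^2$ from $\beta>r^2$, we find that $\fint_{B_r}|e|\le2\sqrt\sigma\,r^2$. Also, $\fint_{B_r}|w|\le(M+1)\sigma r^2$. Both $e$ and $w$ have bounded Laplacian, so \eqref{interior} gives $\Theta(r)\le C\sigma^{1/(2N+4)}$. The last assertion follows from \eqref{recursion}.
\end{proof}

If the last assertion can be iterated indefinitely, then the mean values of $|p|+e^2$ tend to zero. In that case
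\begin{equation}\label{vanish}
u(x)=\psi(x),\qquad w(x)=0,\qquad\hbox{and }p(x)=0\hbox{ if $x$ is a Lebesgue point of $p$}.
\end{equation}

\section{Regularity of optimal controls}
Let $0<\alpha\le1$. We say that $\ub$ is \emph{piecewise $C^{2,\alpha}$} if there is a compact set $\Sigma\supset\partial\Omega$ such that $|\{\dist(\cdot,\Sigma)<t\}|\le Ct$ for $t\le1$, and the $C^{2,\alpha}$ norms of $\ub$ on the balls contained in $\Omega\setminus\Sigma$ are uniformly bounded. In $\Omega\setminus\Sigma$ we put
$$
g=-\Delta\ub+\phi(\ub),\qquad \gamma=\min(|g-v_-|,|g-v_+|).
$$
Controls are extended by zero outside $\Omega$.

\begin{theorem}\label{regularity}
In addition to the standing assumptions, let $\ub$ be piecewise $C^{2,\alpha}$, and let $v_-<0<v_+$ be constants. There are $s\in(0,1)$ and $C$ such that, for every $\lambda\in[1,\infty]$ and every optimal pair of $(P_\lambda)$,
\begin{gather}
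\int_{\R^N}|v(x+h)-v(x)|\,dx\le C|h|^s\quad\hbox{for }h\in\R^N,\label{besov}\\
|\{0<|p|<\rho\}|\le C\rho^s+|\{\gamma\le\rho^s\}|\quad\hbox{for }0<\rho<1.\label{measure}
\end{gather}
\end{theorem}

The constrained numerical example in \cite{pedregal} has a piecewise affine target on the unit square, $\phi=0$, $v_-=-3$ and $v_+=5$. The theorem applies to it, and the last term in \eqref{measure} vanishes. Some smoothness of $g$ is necessary for \eqref{besov}, since $v=g$ whenever $\ub$ is itself a feasible state.

The proof needs two elementary lemmas. A dyadic radius is a number $2^{-j}$, $j\ge0$.

\begin{lemma}\label{porous}
Let $E\subset\Omega$ and $0<c_0<1$. Suppose that every $x\in E$ has at least $k$ dyadic radii $r$ for which $B_{2r}(x)$ contains a ball of radius $c_0r$ disjoint from $E$. Then the outer measure of $E$ is at most $Ce^{-ck}$, where $C$ and $c$ depend only on $c_0$ and $\Omega$.
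\end{lemma}
\begin{proof}
For each such $x$ and $r$, select the dyadic cube $Q$ of side $r$ that contains $x$. For each selected cube, fix one of the corresponding balls, and let $B_Q$ be the concentric ball of half the radius. Points $\xi\in B_Q$ satisfy
$$
c_0r/2\le\dist(\xi,E)\le2r,\qquad\dist(\xi,Q)\le2r.
$$
The balls $B_Q$ therefore have bounded overlap. Hence there is an integer $K_0$ such that the measures of the selected cubes inside any dyadic cube $Q_0$ add up to at most $K_0|Q_0|$.

Define the generation of a selected cube as the number of selected cubes that contain it. Cubes of one generation are disjoint. Inside a cube $Q_0$ of generation $j$, every point of a cube of generation $j+2K_0$ lies in at least $2K_0$ selected subcubes of $Q_0$. Such points thus fill at most half of $Q_0$. To conclude, note that $E$ is covered by the cubes of generation $k$.
\end{proof}

\begin{lemma}\label{calculus}
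Let $k\in C^2(\overline B_r)$ satisfy $|\nabla k|\le\tau r$ and $|D^2k|\le\tau$, where $0<\tau<(2N)^{-2}$. Then
$$
|\{\xi\in B_r:|\nabla k|^2>\sqrt\tau\,|k|\}|\le C\sqrt\tau\,r^N.
$$
\end{lemma}
\begin{proof}
Put $b=\sqrt\tau/N>2\tau$. By Fubini's theorem, it is enough to bound the length of $\{(k')^2>b|k|\}$ on each chord parallel to an axis.

Let $J$ be a component of $\{k'\ne0\}$ in the chord. The functions $(k')^2\pm bk$ are monotone in $J$, so our set meets $J$ in an interval. On that interval,
$$
(k/k')'=1-kk''/(k')^2\ge1/2,\qquad|k/k'|\le|k'|/b.
$$
Its length is therefore at most $4\sup_J|k'|/b$. We have $\sup_J|k'|\le\tau|J|$ unless $J$ is the whole chord, in which case $\sup_J|k'|\le\tau r$. The total length is at most $8\tau r/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regularity}]
Let $t>0$ be small in terms of the data. Constants will not depend on $t$. Put
$$
\omega=t^{\alpha/20},\qquad Z=\{0<|p|<t^{100}\}\cap\{\gamma>\omega\}.
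$$
Call a point \emph{good} if it is the center of a ball $B\subset\Omega$, of radius at least $t^{20}$, such that
\begin{equation}\label{good}
\fint_B|v-v_B|\le\omega\hbox{ for some constant }v_B,\qquad|Z\cap B|\le\omega|B|.
\end{equation}
Both conditions hold if $p$ is continuous and $|p|\ge t^{100}$ in $B$. We will show that the points which are not good have outer measure at most $Ct^c$. We may discard those within distance $20t$ of $\Sigma$.

A \emph{window} will be an interval of radii that contains at least $c\log(1/t)$ dyadic radii. Suppose that a non-decreasing function $H$ takes values in $[t^{100},C]$ on a window. The product of the ratios $H(2r)/H(r/2)$, over the dyadic $r$ with $r/2$ and $2r$ in the window, is at most $Ct^{-200}$. Therefore
\begin{equation}\label{doubling}
H(2r)\le D\,H(r/2)\quad\hbox{for at least half of these radii},
\end{equation}
with $D$ independent of $t$.

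\medskip
\emph{Step 1. Points away from the obstacle.} Let $E_1$ be the set of points $x$, neither discarded nor good, such that $u<0$ in $B_{t^9}(x)$. Fix $x\in E_1$, and take $r$ in the window $[t^{18},t^9/2]$. For $y=u-\ub$, equations \eqref{state} and \eqref{adjoint} give
\begin{equation}\label{offsystem}
\Delta p+y=\phi'(u)p,\qquad|\Delta y+v-g|\le(L+1)(|y|+|p|).
\end{equation}
Let $d$ be the distance from $g(x)$ to $[v_-,v_+]$, and $\delta$ its distance to the complement of that interval. By \eqref{switch},
$$
p(v-g)\le(d+Cr^\alpha-\delta)|p|\quad\hbox{in }B_r.
$$
So Lemma \ref{free} applies in $B_r$, with $q=p$ and $f=d+Cr^\alpha$.

Put $\ell=m(r)/r^4$, and let $\eta$ be a cut-off function as in Lemma \ref{contact}. Testing the second relation in \eqref{offsystem} with $\eta$, and using Lemma \ref{free}(1) to bound $y$, we obtain
$$
\left|\fint_{B_r}\eta\,(v-g(x))\right|\le C\left(\ell+r^\alpha+\sqrt{\ell d}\right).
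$$
If $d>0$, then $v-g(x)$ has constant sign and modulus at least $d$. In all cases, therefore,
\begin{equation}\label{mean}
d+\left|\fint_{B_r}\eta\,(v-g(x))\right|\le C(\ell+r^\alpha).
\end{equation}

We claim that $\ell>r^\alpha$. Suppose not, and let $C_1$ be a large constant.
\begin{itemize}
\item If $\delta\ge C_1r^\alpha$, then $d=0$, and Lemma \ref{free}(2) applies with radius $r/2$ at every point of $B_{r/2}$. Hence $p=0$, $u=\ub$ and $v=g$ in $B_{r/2}$.
\item If $\delta<C_1r^\alpha$, then by \eqref{mean} the value $g(x)$ is within $Cr^\alpha$ of one of the bounds, say $v_+$. Thus $\gamma\le Cr^\alpha$ in $B_r$. Since $v_+-v\ge0$, \eqref{mean} also gives $\fint_{B_{r/2}}|v-v_+|\le Cr^\alpha$.
\end{itemize}
In both cases $x$ would be good. This proves the claim.

It follows that $t^{90}\le m\le M$ on the window, and that $f\le C\ell$. At a radius where \eqref{doubling} holds for $H=m$, Lemma \ref{free}(1) gives
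$$
r^{1/2}[p]_{C^{1/2}(B_{3r/4})}\le CD\,m(r/2).
$$
So $B_r$ contains a ball of radius $cr$ on which $|p|\ge m(r/2)/2\ge t^{100}$. All points of the concentric ball of half the radius are good. By Lemma \ref{porous}, $|E_1|\le Ct^c$.

\medskip
\emph{Step 2. The local behavior of the target.} Take a grid of cubes of side $t$, and let $Q$ be one that contains a point not discarded. Let $T$ be the second-order Taylor polynomial of $\ub$ at its center. Within distance $t$ of $Q$,
$$
|D^j(\ub-T)|\le Ct^{2+\alpha-j},\qquad j=0,1,2.
$$
Put $\tau=t^{\alpha/5}$.

If $\max_Q|T|\le t^{2+\alpha/2}$, we say that the points $x\in Q$ are of \emph{type $0$}, and give them the window $[t^{1+\alpha/8},t]$. By the equivalence of norms on quadratic polynomials, for $r$ in this window,
\begin{equation}\label{tiny}
|D^j\ub|\le\tau r^{2-j}\hbox{ in }B_r(x),\qquad j=0,1,2.
\end{equation}

Otherwise we use Remez's inequality for quadratic polynomials \cite{brudnyi},
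$$
|\{\xi\in Q:|T(\xi)|\le\varepsilon\max_Q|T|\}|\le C\varepsilon^{1/2}|Q|,
$$
with $\varepsilon=t^{\alpha/4}$. We discard these sets, whose total measure is at most $Ct^{\alpha/8}$. At the remaining points $x\in Q$, we have $|\ub(x)|\ge t^3$, and hence
$$
|\ub-\ub(x)|\le|\ub(x)|/4\quad\hbox{in }B_{t^4}(x).
$$
We say that $x$ is of \emph{type $+$} or of \emph{type $-$} according to the sign of $\ub(x)$, and give it the window $[t^8,t^4]$.

Let $E_2$ be the set of points $x$, neither discarded nor good, such that $u$ vanishes somewhere in $B_{t^9}(x)$. It remains to estimate $|E_2|$. Lemma \ref{contact} will be used with $2\delta=\min(-v_-,v_+)$.

\medskip
\emph{Step 3. A lower bound for the adjoint state.} We claim that, for $x\in E_2$ and $r$ in its window,
\begin{equation}\label{lower}
\fint_{B_r}|p|\ge\tau r^4,\qquad r^2\sup_{B_r}\ub^-\le C\fint_{B_r}|p|.
\end{equation}
Note first that $|u|\le Cr^2$ in $B_r$, by \eqref{harnack}.

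If $x$ is of type $-$, then $u-\ub\ge|\ub(x)|/2$ in $B_r$. Testing \eqref{adjoint} with $\eta$ and using $a\ge0$, we get $\fint_{B_r}|p|\ge c|\ub(x)|r^2$. This implies both inequalities.

For the other two types, $\ub^-\le\tau r^2$ in $B_r$, and it suffices to prove the first inequality. Suppose it fails. Make choice (A) with $\beta=0$. By \eqref{interior}, $\Theta(r)\le C$, and \eqref{energy} gives
$$
\fint_{B_{r/2}}(|p|+u^2)\le C\tau r^4.
$$
Thus, around every $\xi\in B_{r/4}(x)$,
$$
\Phi(r/4)\le C\tau\le\sigma,\qquad\hbox{where }\sigma=13\sqrt\tau\le\sigma_0/4.
$$

If $x$ is of type $+$, then $f=0$, and Lemma \ref{contact} can be iterated at each $\xi$. By \eqref{vanish}, $u$, $w$, $p$ and $v$ vanish a.e.\ in $B_{r/4}(x)$. Then $x$ is good, a contradiction.

Let $x$ be of type $0$. Consider a point $\xi\in B_{r/4}(x)$ such that
\begin{equation}\label{tame}
|\nabla\ub(\xi)|^2\le\sqrt\tau\,b,\qquad b=|\ub(\xi)|.
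$$
For $\rho\le r/4$, Taylor's formula and \eqref{tiny} give
\begin{equation}\label{taylor}
|\ub-\ub(\xi)|\le b/2+\sqrt\tau\,\rho^2\quad\hbox{in }B_\rho(\xi).
\end{equation}
If $\ub(\xi)\ge0$, then $F(\rho)\le\sqrt\tau$ at all these radii. Iterating Lemma \ref{contact}, we obtain \eqref{vanish} at $\xi$ with $\psi=0$.

If $\ub(\xi)<0$, define $\rho_0$ by $2\sqrt\tau\rho_0^2=b$. Then $\rho_0<r/4$ by \eqref{tiny}. By \eqref{taylor}, $\ub\le0$ in $B_{\rho_0}(\xi)$, and $|\ub|\le\sigma\rho^2$ in $B_\rho(\xi)$ for $\rho_0/2\le\rho\le r/4$. We can therefore iterate with choice (A) until the radius lies in $(\rho_0/2,\rho_0]$. At that radius choice (B) is allowed, because $|g|\le C\tau$, and for it $\Phi\le2\sigma+2\sigma^2\le\sigma_0$. Continuing with choice (B), we obtain \eqref{vanish} at $\xi$ with $\psi=\ub$.

At almost every $\xi$ satisfying \eqref{tame} we thus have $p=0$, and either $v=0$ or $v=g$. In particular, $|v|\le C\tau$ there. By Lemma \ref{calculus}, the other points fill at most a fraction $C\sqrt\tau=Ct^{\alpha/10}$ of $B_{r/4}(x)$. Again $x$ is good. This contradiction proves \eqref{lower}.

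\medskip
\emph{Step 4. Points near the obstacle.} Let $x\in E_2$ and $H(r)=\int_{B_r}|p|$. By \eqref{lower}, $t^{100}\le H\le C$ on the window. Let $r$ be a radius where \eqref{doubling} holds. For choice (A) with $\beta=0$, \eqref{energy} and \eqref{lower} yield
$$
H(r/2)\le C\,\Theta(r)H(r)\le CD\,\Theta(r)H(r/2).
$$
Hence $\Theta(r)\ge c$. By \eqref{interior}, there is a constant $\theta>0$ such that $\sup_{B_r}|u|>\theta r^2$ or $\sup_{B_r}|w|>\theta r^2$.

In the first case, \eqref{harnack} shows that $u<0$ in a ball of radius $cr$ contained in $B_{2r}$.

In the second case $\lambda$ is finite. Put $W=\sup_{B_r}|w|$. Since $w=p/\lambda$, the doubling inequality gives $\fint_{B_{2r}}|w|\le DW$. By \eqref{interior},
$$
|\nabla w|\le C(DW/r+r)\le CW/r\quad\hbox{in }B_{3r/2}.
$$
So $|p|\ge|w|\ge W/2\ge t^{100}$ in a ball of radius $cr$ contained in $B_{2r}$.

In either case, since $r\ge t^8$, the concentric ball of half the radius does not meet $E_2$. By Lemma \ref{porous}, $|E_2|\le Ct^c$.

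\medskip
\emph{Step 5. Conclusion.} The points that are not good have outer measure at most $Ct^c$. By Vitali's lemma, there are balls $B_{r_i}(x_i)$ as in \eqref{good} such that the balls $B_{r_i/10}(x_i)$ are disjoint and the balls $B_{r_i/2}(x_i)$ cover the good points. For $|h|\le t^{20}/2$,
$$
\int_{\R^N}|v(x+h)-v(x)|\,dx+|Z|\le Ct^c+3\omega\sum_i|B_{r_i}(x_i)|\le C(t^c+\omega).
$$
Taking $t^{20}=2|h|$ gives \eqref{besov}, and taking $t^{100}=\rho$ gives \eqref{measure}, for a sufficiently small $s$. If $|h|$ or $\rho$ is not small, the estimates hold after enlarging $C$.
\end{proof}

\section{Asymptotic behavior as $\lambda\to\infty$}
\subsection{Rates for piecewise smooth targets}
The uniform estimate \eqref{besov} turns errors in the state into errors in the control.

\begin{theorem}\label{rates}
Under the hypotheses of Theorem \ref{regularity}, there are $\kappa>0$ and $C$ with the following properties.
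\begin{enumerate}
\item If $(u',v')$ and $(u'',v'')$ are optimal for $\lambda',\lambda''\in[1,\infty]$, respectively, then
$$
\|v'-v''\|\le C\left(\|u'-u''\|+1/\lambda'+1/\lambda''\right)^{2\kappa}.
$$
\item Let $\phi$ be linear, and let $(u,v)$ solve $(P_\infty)$. For $\lambda\in[1,\infty]$ and $\mu\in[0,1]$, let $v_{\lambda,\mu}$ be the optimal control when $\frac\mu2\|v\|^2$ is added to the cost of $(P_\lambda)$. Then
$$
\|v_{\lambda,\mu}-v\|\le C(\lambda^{-1}+\mu)^\kappa.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(u',v')$ and $(u'',v'')$ be any two pairs in $\A$, with defects $w'$ and $w''$. Put $d=\|u'-u''\|+\|w'-w''\|$. By \eqref{state},
$$
\left|\int_\Omega\zeta\,(v'-v'')\,dx\right|\le Cd\,\|\zeta\|_{C^2}\quad\hbox{for }\zeta\in C^2_c(\Omega).
$$
Let $v^0$ be an optimal control of any of the problems $(P_\lambda)$. Set it equal to zero within distance $2r$ of $\partial\Omega$, and mollify at scale $r\le1$. By \eqref{besov}, the result $\zeta$ satisfies $\|\zeta-v^0\|_{L^1}\le Cr^s$ and $\|\zeta\|_{C^2}\le Cr^{-2}$. Optimizing in $r$,
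\begin{equation}\label{interpolation}
\left|\int_\Omega v^0(v'-v'')\,dx\right|\le Cd^{4\kappa},\qquad4\kappa=\frac s{s+2}.
\end{equation}
Assertion (1) follows by taking $v^0=v'$ and $v^0=v''$, since optimal defects satisfy $\|w\|\le C/\lambda$.

For (2), let $(u',v')$ be the optimal pair for $(\lambda,\mu)$, with defect $w'$, and let $p$ be an adjoint state of $(u,v)$. By linearity and \eqref{switch}--\eqref{bounds},
$$
\int_\Omega(u-\ub)(u'-u)\,dx\ge\int_\Omega[p(v'-v)-\nabla p\cdot\nabla w']\,dx\ge-M\|\nabla w'\|.
$$
Comparing the costs of $(u',v')$ and $(u,v)$, we get
$$
\frac12\|u'-u\|^2+\frac\lambda2\|\nabla w'\|^2\le M\|\nabla w'\|+\frac\mu2\|v\|^2,
$$
where the terms in $w'$ are absent if $\lambda=\infty$. Hence $\|u'-u\|+\|w'\|\le C(\lambda^{-1}+\mu)^{1/2}$. Together with (1), this proves the case $\mu=0$.

For $\mu>0$, comparing the optimal pairs for $(\lambda,\mu)$ and $(\lambda,0)$ gives $\|v_{\lambda,\mu}\|\le\|v_{\lambda,0}\|$. By \eqref{interpolation},
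$$
\|v_{\lambda,\mu}-v_{\lambda,0}\|^2\le2\int_\Omega v_{\lambda,0}(v_{\lambda,0}-v_{\lambda,\mu})\,dx\le C(\lambda^{-1}+\mu)^{2\kappa}.
$$
The triangle inequality finishes the proof.
\end{proof}

\subsection{Rough targets}
We now drop the smoothness of the target, and only ask that
\begin{equation}\label{H}
\fint_{B_r(x)}\ub^-=o(r^2)\hbox{ as }r\to0,\quad\hbox{for a.e. }x\hbox{ with }\ub(x)=0.
\end{equation}
This is void if $\{\ub=0\}$ is a null set. It also holds if $\ub\in W^{2,1}_{loc}$ in an open set of full measure. Indeed, the Calder\'on--Zygmund differentiability theorem \cite[Section 3.4]{ziemer} gives, for $k\in W^{2,1}_{loc}$,
\begin{equation}\label{cz}
\fint_{B_r(x)}|k|=o(r^2)\quad\hbox{for a.e. }x\hbox{ with }k(x)=0.
\end{equation}

\begin{theorem}\label{strong}
In addition to the standing assumptions, suppose that \eqref{H} holds and that $v_\pm$ are continuous at almost every point. Let $(u_n,v_n)$ be optimal pairs for finite $\lambda_n\to\infty$. There are a subsequence and an optimal pair $(u,v)$ of $(P_\infty)$ such that
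$$
u_n\to u\hbox{ in }H^1_0(\Omega),\qquad v_n\to v\hbox{ in }L^2(\Omega).
$$
Moreover, for almost every $x$ in $S=\{v_-<v<v_+\}$, we have $v_n(x)=v(x)$ for all large $n$ in that subsequence. If $\phi$ is linear, the whole sequence converges.
\end{theorem}
\begin{proof}
Take the subsequence in \eqref{weak}. On each of the sets $\{v=v_-\}$ and $\{v=v_+\}$, the difference $v_n-v$ has a sign, so it tends to zero in $L^1$, and hence in $L^2$. It is thus enough to prove the assertion about $S$. Note that $p=0$ a.e.\ in $S$.

\medskip
\emph{Points of $S$ where $u<0$.} Almost every such $x$ is a density point of
$$
S_\delta=\{v_-+\delta\le v\le v_+-\delta\}
$$
for some $\delta>0$. In a small ball around $x$, we have $u_n<0$ for large $n$. There $\Delta p_n$ is uniformly bounded, so $p_n\to p$ locally uniformly and $|\Delta w_n|\le C/\lambda_n$. In particular, $p$ is continuous near $x$, and $p(x)=0$.

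Put $q=p_n-p$ and $y=u_n-u$. The target cancels when we subtract the equations:
\begin{gather*}
\Delta q+y=\phi'(u_n)q+(\phi'(u_n)-\phi'(u))p,\\
-\Delta y=v_n-v-(\phi(u_n)-\phi(u))+\Delta w_n.
\end{gather*}
Since $p(x)=0$, the last term of the first equation has modulus at most $|y|/2$ near $x$. By \eqref{switch}, $q(v_n-v)\le0$ almost everywhere, and $q(v_n-v)\le-\delta|q|$ a.e.\ in $S_\delta$. Hence \eqref{system} holds with
$$
f=\delta\chi_{\Omega\setminus S_\delta}+C/\lambda_n.
$$
Fix $R$ so small that, in addition, $|B_r\setminus S_\delta|\le\frac12\theta_0|B_r|$ for all $r\le R$. For all large $n$, Lemma \ref{free}(2) applies and gives $p_n(x)=0$.

Now consider the set $\{p_n=p=0,\ u_n<0,\ u<0\}$. By \eqref{adjoint}, $u_n=\ub=u$ a.e.\ in it. Therefore $\Delta u_n=\Delta u$ and $\Delta w_n=0$ a.e.\ in it, and \eqref{state} gives $v_n=v$ there.

\medskip
\emph{Points of $S$ where $u=0$.} Almost every such $x$ has $v(x)=0$, and is a point of continuity of $v_\pm$. So $v_-\le-2\delta$ and $v_+\ge2\delta$ near $x$, for some $\delta>0$. We may also assume that $x$ is a Lebesgue point of $\ub$, that \eqref{cz} holds at $x$ for $u$, and that \eqref{H} holds at $x$ if $\ub(x)=0$.

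We first apply Lemma \ref{contact} to the limit pair, with choice (A). By \eqref{cz} and \eqref{interior}, $\Theta(r)\to0$. For $X(r)=r^{-2}\fint_{B_r}|p|$, inequality \eqref{energy} gives
$$
X(r/2)\le C\,\Theta(r)(X(r)+1),
$$
so $X(r)\to0$ along dyadic radii. Test \eqref{adjoint} with cut-off functions at these radii, and use $a\ge0$. In the limit we find that $\ub(x)\ge0$.

We can now take $\beta=\ub(x)$. Then $F(r)\to0$, by the Lebesgue point property if $\beta>0$ and by \eqref{H} if $\beta=0$. By \eqref{recursion}, $\Phi(r)\to0$ along dyadic radii. Fix $R$ such that $\Phi(R)<\sigma_0$ and $F(r)\le\sigma_0$ for all $r\le R$.

By \eqref{weak}, the inequality $\Phi(R)<\sigma_0$ also holds for $(u_n,p_n)$ when $n$ is large, while $F$ does not depend on $n$. Lemma \ref{contact} can thus be iterated, and \eqref{vanish} gives $u_n(x)=w_n(x)=0$. Finally, $v_n=0$ a.e.\ in $\{u_n=w_n=0\}$. This proves the assertion about $S$.

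For linear $\phi$, the limit is unique by Proposition \ref{existence}.
\end{proof}

Theorems \ref{regularity}, \ref{rates} and \ref{strong} remain true if the constraint $u\le0$ is removed. In that case $a=0$, the arguments given for $\{u<0\}$ apply in all of $\Omega$, and \eqref{H} is not needed. We do not know whether \eqref{H} can be dispensed with under the state constraint, or whether \eqref{besov} holds for every $s<1$ when the target is smooth.

\end{document}
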